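# Matching Mixture Importance Functions to Tame Integrands over All Locations and Scales

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oh and Berger fit a mixture of multivariate $t$ densities to an integrand $f$ by minimizing an estimate of the squared variation coefficient of the weights, computed from a fixed table of $N$ random variates per component. Their theorem gives convergence of the minimum when the parameter set is compact and the weights are continuous and dominated. Here the number of components and their degrees of freedom are fixed, $f$ is continuous almost everywhere, and the mixing weights stay above a floor $\delta_N\to0$ with $N\delta_N/\log N\to\infty$. Domination is shown to be unnecessary. Compactness is also unnecessary if $f$ is within constant factors of a tame (o-minimally definable) function, with a larger floor in the exceptional case that $f$ is itself a mixture of fewer components. Almost surely, both the estimated and the true criterion of the fitted mixture converge to the optimum. For tame, nonexceptional $f$ with bounded weights, the statistical error is $O(\sqrt{\log\log N/N})$. Examples show that the constant factors cannot be allowed to diverge at any rate, and that the floor cannot in general be $(\log N)^a/N$ with $a<1$.

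**Key Words:** Mixture, Stratified importance sampling, Sample average approximation, O-minimal structure, Weight function.

## 1 Introduction

A posterior expectation is a ratio

$$E\varphi=\frac1Z\int\varphi(\theta)f(\theta)\,d\theta,\qquad Z=\int f(\theta)\,d\theta, \tag{1}$$

where $f\ge0$ can be evaluated on $R^p$ but $Z$ is unknown. Importance sampling estimates both integrals with draws from a density $g$, weighted by $w=f/g$. For multimodal $f$, Oh and Berger (1991) take $g$ to be a mixture of $t$ densities, whose mixing weights, locations and scales form a parameter $\lambda$. They draw one table of standard $t$ variates and, for each trial $\lambda$, map it affinely to a stratified sample from $g$. This gives an estimate $\widehat{CV}_N^2(\lambda)$ of the squared variation coefficient $CV^2(\lambda)$ of the weights, which they minimize. The justification is their Theorem A.3, which states that

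$$\min_{\lambda\in\Lambda}\widehat{CV}_N^2(\lambda)\longrightarrow\min_{\lambda\in\Lambda}CV^2(\lambda) \tag{2}$$

if $\Lambda$ is compact, $w$ is continuous in $\theta$ and $\lambda$, and $\sup_\lambda w\le h$ with $\int hf<\infty$. The algorithm itself puts no bounds on the locations and scales. Without such bounds, $\sup_\lambda w$ is infinite wherever $f>0$.

Later guarantees for optimized importance functions, which concern related estimators, are of three kinds. The first varies only the mixing weights of fixed components; references include Douc et al. (2007), Li, Tan and Chen (2013), and He and Owen (2014). The second uses convexity in exponential families; references include Jourdain and Lelong (2009), who optimize an unrestricted normal shift and reuse the sample for integration, and Akyildiz and Míguez (2021). The third allows nonconvex families but assumes that the parameter is held in place. Delyon and Portier (2018) require a compact set, an envelope and a unique minimizer, and Akyildiz (2022) requires a smooth, dissipative criterion. Fixed tables are also used in variational inference (Burroni, Domke and Sheldon 2023). We know of no result that gives (2) over all locations and scales, even for one $t$ component.

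The obstacle is that $\widehat{CV}_N^2$ does not change when $f$ is multiplied by a constant. A mixture placed in a region of negligible mass therefore looks perfect if $f$ has the right shape there. Section 4 shows that this can defeat (2) for a smooth $f$ lying below a normal density.

The present paper proves that it does not happen when $f$ is continuous almost everywhere and within constant factors of a tame function. Tame functions include all finite formulas in arithmetic operations, powers, exponentials, logarithms and inequalities. The mixing weights need a vanishing floor, slightly above $\log N/N$, or slightly above $\sqrt{\log N/N}$ if $f$ is itself a mixture of fewer components. No envelope, finite variance, or existence of an optimal mixture is assumed.

The conclusion is also stronger than (2). Uniformly over all mixtures whose estimated criterion is below a fixed bound, the estimate asymptotically does not understate the true criterion, and the table already gives a consistent estimate of $Z$. When the locations and scales range over a compact set, tameness is not needed. Thus the theorem of Oh and Berger is recovered without its domination condition.

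The main step is deterministic. If affine rescalings of a tame function converge to a nonzero integrable limit, then the rescalings stay in a compact set. We then show that a bounded estimated criterion produces such a limit. O-minimality has been used before for entropy bounds (Onshuus and Quiroz 2015) and for rates in sample average approximation (Nguyen, Westerhout and Guo 2026). Here it also supplies the missing compactness. The proof borrows the definable approximation of integrals of Karpinski and Macintyre (1997), and the compactness of the affine symmetry group of a density, which belongs to the theory of convergence of types (Billingsley 1966).

Section 2 gives the definitions. Section 3 gives the algorithm and the results. Section 4 contains an application and three counterexamples, and Section 5 concludes. The theorems and their proofs are in the appendix.

## 2 Mixture Importance Functions and Tame Integrands

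### 2.1 Mixture Importance Functions

Fix $p\ge1$, $m\ge1$ and degrees of freedom $\alpha_1,\dots,\alpha_m>0$. Let $P_i$ be the standard $t$ distribution with density

$$t_i(z)\propto(1+|z|^2/\alpha_i)^{-\beta_i},\qquad \beta_i=(\alpha_i+p)/2 .$$

Let $G$ be the group of invertible affine maps $Az=\mu+Tz$, and put $|A|=|\det T|$. A subset of $G$ is relatively compact exactly when $\mu$, $T$ and $T^{-1}$ are bounded on it. A parameter is $\lambda=\{(\varepsilon_i,A_i),\ i=1,\dots,m\}$, with $\varepsilon_i>0$, $\sum\varepsilon_i=1$ and $A_i\in G$. It defines

$$g_i=\frac{t_i\circ A_i^{-1}}{|A_i|},\qquad g=\sum_{i=1}^m\varepsilon_ig_i,\qquad w=\frac fg . \tag{3}$$

When $A_i$ ranges over a compact set, $1+|A_i^{-1}\theta|^2$ is uniformly comparable to $1+|\theta|^2$. Hence there is $c>0$, depending on that set, with

$$c\,t_i\le g_i\le t_i/c . \tag{4}$$

Throughout, $\Lambda$ is an arbitrary nonempty set of parameters. It may be the whole space, or it may impose triangular or diagonal scales. Call $\Lambda$ *confined* if all its maps $A_i$ lie in one compact subset of $G$. Call $f$ *reducible* if $f/Z$ equals almost everywhere a mixture $\sum_{i\in I}e_ig_i$, for some maps $A_i\in G$ and some proper subset $I$ of $\{1,\dots,m\}$.

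### 2.2 Stratified Importance Sampling

The table consists of independent variates $z_j^{(i)}\sim P_i$, for $i\le m$ and $j\ge1$. With $N_i=[\varepsilon_iN]$, write

$$\hat E_iu=\frac1{N_i}\sum_{j=1}^{N_i}u(A_iz_j^{(i)}),\qquad E_iu=\int ug_i ,$$

and let $\widehat{var}_i$ and $var_i$ be the corresponding variances. The stratified estimates of $Z$ and $E\varphi$ are

$$\hat Z=\sum_i\varepsilon_i\hat E_iw,\qquad \hat E^s\varphi=\frac1{\hat Z}\sum_i\varepsilon_i\hat E_i(\varphi w). \tag{5}$$

The estimated and true criteria are

$$\widehat{CV}_N^2(\lambda)=\frac{\sum_i\varepsilon_i\widehat{var}_i(w)}{\hat Z^2},\qquad CV^2(\lambda)=\frac{\sum_i\varepsilon_i\,var_i(w)}{Z^2}. \tag{6}$$

The first is set to $\infty$ if $\hat Z=0$, and the second may be infinite. These are formulas (16) and (23) of Oh and Berger, with the rounding of $N_i$ ignored in the latter. A fresh run with $\lceil\varepsilon_in\rceil$ draws from each $g_i$ estimates $Z$ without bias and with relative variance at most $CV^2(\lambda)/n$.

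### 2.3 Tame Integrands

An *o-minimal structure* is a collection of subsets of the spaces $R^k$, called definable sets, with three properties. It contains the semialgebraic sets. It is closed under Boolean operations, products and coordinate projections. Its subsets of $R$ are finite unions of points and intervals. A function is definable if its graph is; see van den Dries (1998).

Call a function *tame* if it is definable in some o-minimal structure in which $\exp$ is definable. By Wilkie (1996), this includes every function built in finitely many steps from polynomials, quotients, real powers, $\exp$, $\log$ and case distinctions by inequalities. Tame functions may be unbounded or discontinuous, but they are continuous almost everywhere.

Say that $f$ has *tame order* if there are a tame $f_0:R^p\to[0,\infty)$ and a constant $C$ with

$$f_0/C\le f\le Cf_0 . \tag{7}$$

For positive continuous $f$ this restricts only the tails, since one may take $f_0=1$ on a large ball. Such an $f$ may be nowhere differentiable and have infinitely many modes.

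## 3 Selection of the Mixture Importance Function

### 3.1 The Algorithm

The procedure is that of Oh and Berger, with a floor on the mixing weights.

- Step 1. Choose a floor $\delta_N>0$, and let $\Lambda_N=\{\lambda\in\Lambda:\min_i\varepsilon_i\ge\delta_N\}$.
- Step 2. Generate the first $N$ rows of the table.
- Step 3. For a tolerance $\eta_N\to0$, select any $\lambda_N\in\Lambda_N$ with

$$\widehat{CV}_N^2(\lambda_N)\le\inf_{\Lambda_N}\widehat{CV}_N^2+\eta_N . \tag{8}$$

A numerical search may stop early or at a local minimum. To cover such outcomes, define

$$\Lambda_N(K)=\{\lambda\in\Lambda_N:\widehat{CV}_N^2(\lambda)\le K\}.$$

A supremum over an empty set is taken to be zero.

### 3.2 Justification for the Algorithm

#### 3.2.1 Conditions

(i) $f:R^p\to[0,\infty)$ is Borel and continuous almost everywhere, and $0<Z<\infty$.

(ii) $\delta_N\to0$ and $N\delta_N/\log N\to\infty$.

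(iii) Either $f$ has tame order or $\Lambda$ is confined.

(iv) If $f$ is reducible and $\Lambda$ is not confined, then the continuous version of $f$ is used and $N\delta_N^2/\log N\to\infty$.

The choice $\delta_N=N^{-1/3}$ meets both requirements on the floor.

#### 3.2.2 Consistency

Theorem A.1 in the appendix gives three conclusions, each with probability one. First, for every $K<\infty$ and every bounded Borel $\varphi$ that is continuous almost everywhere,

$$\sup_{\lambda\in\Lambda_N(K)}\Big(|\hat Z-Z|+|\hat E^s\varphi-E\varphi|\Big)\longrightarrow0 . \tag{9}$$

Second, for every $K<\infty$,

$$\sup_{\lambda\in\Lambda_N(K)}\Big(CV^2(\lambda)-\widehat{CV}_N^2(\lambda)\Big)^+\longrightarrow0 . \tag{10}$$

These two statements apply however the mixture was tuned on the table. Third, with $V=\inf_\Lambda CV^2\in[0,\infty]$,

$$\inf_{\Lambda_N}\widehat{CV}_N^2\longrightarrow V\qquad\text{and}\qquad CV^2(\lambda_N)\longrightarrow V . \tag{11}$$

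#### 3.2.3 Rate of Convergence

Suppose in addition that $f$ is tame and not reducible, and that each $f/t_i$ is bounded. The last requirement says that the components have tails at least as heavy as those of $f$. It gives no bound on $w$ that is uniform in $\lambda$. Put $a_N=\sqrt{\log\log N/N}$ and $V_N=\inf_{\Lambda_N}CV^2$. Theorem A.2 shows that, with probability one,

$$\sup_{\lambda\in\Lambda_N(K)}\Big(|\hat Z-Z|+|\widehat{CV}_N^2(\lambda)-CV^2(\lambda)|\Big)=O(a_N), \tag{12}$$

$$\inf_{\Lambda_N}\widehat{CV}_N^2=V_N+O(a_N),\qquad CV^2(\lambda_N)\le V_N+\eta_N+O(a_N). \tag{13}$$

This is the order that the law of the iterated logarithm gives for a single fixed mixture.

## 4 Examples

- **A poly-$t$ integrand**

The example of Oh and Berger is a product of four Cauchy densities on $R^{10}$. They use $m=2$, $\alpha_1=\alpha_2=4$, free locations, and scales $T_i^0D_i$ with $T_i^0$ fixed and $D_i$ diagonal. This parameter set satisfies neither the compactness nor the domination condition of their theorem. The integrand is semialgebraic and of order $|\theta|^{-44}$ at infinity, while $t_i$ is of order $|\theta|^{-14}$. Hence $f$ is tame and not reducible, and $f/t_i$ is bounded. All of (9)–(13) hold under (ii).

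In the remaining examples $\Lambda$ is the whole parameter space. They are constructed in Theorem A.3.

- **The factor in (7) must be bounded**

Let $\phi$ be the standard normal density, and let $L(\theta)\ge1$ tend to infinity with $|\theta|$, however slowly. There is a smooth $f$ between $\phi/L$ and $\phi$ for which the estimated minimum is zero for every table, although $V>0$.

- **The floor cannot be much lower**

For every $0<a<1$, there is a one-dimensional, two-component problem satisfying (i), (iii) and (iv) in which the first limit in (11) fails for $\delta_N=(\log N)^a/N$. The search can hide the whole support of $f$ in a gap between the points of one column of the table.

- **Reducible integrands need the larger floor**

Let two Cauchy components be fitted to a Cauchy density. If (ii) holds but $N\delta_N^2\to0$, then (10) fails. Thus the floor in (iv) is of the right order up to a factor $\sqrt{\log N}$.

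## 5 Summary and Conclusions

For an almost everywhere continuous integrand of tame order, the matching algorithm is consistent over all locations and scales, once the mixing weights have the floor required by (ii) and (iv). On confined parameter sets it is consistent without tameness or domination. In both cases a bounded value of the estimated criterion is asymptotically an upper bound for the true value.

These results are for a fixed $f$ and a fixed number of components. They do not say how large $N$ must be, and at a given $N$ a small empirical variance can still conceal unvisited mass (Chatterjee and Diaconis 2018). They also do not show that a numerical search attains (8), although (9) and (10) do not require it to. The exact threshold for the floor at given degrees of freedom remains open.

## Appendix

Say that $u_n\to u$ *continuously* at $x$ if $u_n(x_n)\to u(x)$ whenever $x_n\to x$. The following published results are used.

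**(F1)** A definable set is Borel and has finitely many connected components. The fibres of a definable set form a Vapnik–Chervonenkis (VC) class (Laskowski 1992; van den Dries 1998, Chapters 3 and 5).

**(F2)** Let $\mathcal C$ be such a class of fibres, with VC dimension $\nu$, and let $\mathbb P_n$ be the empirical measure of an i.i.d. sample from $P$. Then

$$\Pr\Big\{\sup_{B\in\mathcal C}\big|\sqrt{\mathbb P_nB}-\sqrt{PB}\big|>x\Big\}\le8(2n+1)^\nu e^{-nx^2/4}, \tag{14}$$

$$\sup_{B\in\mathcal C}|\mathbb P_nB-PB|=O\big(\sqrt{\log\log n/n}\big)\quad\text{almost surely}. \tag{15}$$

Inequality (14) follows from the two relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi 2005, Theorem 5.1), since $|\sqrt a-\sqrt b|\le|a-b|/\sqrt{\max(a,b)}$. For (15) see Kuelbs and Dudley (1980). The usual measurability requirements hold because the class consists of the fibres of a Borel set.

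**(F3)** Empirical measures on $R^p$ converge weakly with probability one (Varadarajan 1958). If $Q_n\to Q$ weakly and $u_n\to u$ continuously at $Q$-almost every point, then the law of $u_n$ under $Q_n$ converges weakly to the law of $u$ under $Q$ (Billingsley 1968, Theorem 5.5).

**Lemma A.1** *Let $f_0:R^p\to[0,\infty)$ be tame, and let $\gamma_n=(A_n,c_n)$ be a sequence in $H=G\times(0,\infty)$.*

*(a) Some subsequence of $c_nf_0\circ A_n$ converges almost everywhere to a function with values in $[0,\infty]$.*

*(b) If $c_nf_0\circ A_n\to h$ almost everywhere and $0<\int h<\infty$, then $\{\gamma_n\}$ is relatively compact in $H$.*

Proof: The product group $H$ acts on the right on measurable functions $u:R^p\to[0,\infty]$ by $u\gamma=c\,u\circ A$, where $\gamma=(A,c)$. Put $\kappa(x)=x/(1+x)$, $\kappa(\infty)=1$, and

$$d(u,u')=\int|\kappa(u)-\kappa(u')|\,dP_1 .$$

This is a complete metric on functions modulo null sets.

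The action is jointly continuous. Indeed, $|\kappa(cx)-\kappa(cy)|\le\max(c,1/c)|\kappa(x)-\kappa(y)|$. Together with (4), this shows that the maps $u\mapsto u\gamma$ are uniformly Lipschitz for $\gamma$ in a compact set. Also $\gamma\mapsto u\gamma$ is continuous when $u$ is bounded and continuous, and such $u$ are dense.

The sets $\{|\kappa(f_0\gamma)-\kappa(f_0\gamma')|>y\}$ form a definable family indexed by $(\gamma,\gamma',y)$. Apply (15) and integrate over $y\in[0,1]$. For each $\eta>0$ this gives points $x_1,\dots,x_k$ such that the function

$$d_\eta(\gamma,\gamma')=\frac1k\sum_{l=1}^k\big|\kappa((f_0\gamma)(x_l))-\kappa((f_0\gamma')(x_l))\big|$$

satisfies

$$|d_\eta(\gamma,\gamma')-d(f_0\gamma,f_0\gamma')|<\eta\qquad\text{for all }\gamma,\gamma'\in H. \tag{16}$$

Each $d_\eta$ is definable. It is also a totally bounded pseudometric, since it is induced by a map into $[0,1]^k$. By (16) the orbit $f_0H$ is totally bounded for $d$. Completeness gives a subsequence converging in $d$, and a further subsequence converges almost everywhere. This proves (a).

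For (b), consider the subgroup $H_0=\{\gamma:h\gamma=h\text{ a.e.}\}$, and let $X$ have density $h/\int h$. If $(B,c)\in H_0$, integration gives $c=|B|$, and so $BX$ has the law of $X$. Suppose that such maps $B_n$ had coefficient norms $\|B_n\|\to\infty$. Along a subsequence $B_n/\|B_n\|$ would converge to a nonzero affine map, whose zero set is null. Then $|B_nX|\to\infty$ almost surely, which is impossible. Thus these maps are bounded. So are their inverses, because $H_0$ is a group. Hence $H_0$ is relatively compact.

Choose an open, relatively compact $U\subset H$ containing $H_0$. There is $\eta>0$ such that

$$\text{no function }u\text{ and }\omega\in\partial U\text{ satisfy both }d(u,h)<5\eta\text{ and }d(u\omega,h)<5\eta. \tag{17}$$

Otherwise compactness of $\partial U$ and joint continuity would give $\omega\in\partial U$ with $h\omega=h$, whereas $H_0\subset U$.

Choose $n_0$ such that $d(f_0\gamma_n,h)<\eta$ for $n\ge n_0$, and let

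$$S=\{\gamma\in H:d_\eta(\gamma,\gamma_{n_0})<3\eta\}.$$

By (16), $S$ contains $\gamma_n$ for $n\ge n_0$, and $d(f_0\gamma,h)<5\eta$ for every $\gamma\in S$. Let $S'$ be a connected component of $S$, and let $\gamma\in S'$. The connected set $\gamma^{-1}S'$ contains the identity, and it misses $\partial U$ by (17) with $u=f_0\gamma$. Therefore $S'\subset\gamma U$. Since $S$ is definable, it has finitely many components, and so it is relatively compact. □

**Lemma A.2** *Suppose that $A_n$ eventually leaves every compact subset of $G$, and let $r_n=c_nt_i\circ A_n^{-1}$ with $c_n>0$. Along a subsequence, $r_n$ converges continuously at almost every point to a function $r$ with values in $[0,\infty]$. Either $r=0$ almost everywhere or $\int r=\infty$.*

Proof: Write $r_n=(q_nQ_n)^{-\beta_i}$, where $q_n>0$ and $Q_n$ is a positive quadratic polynomial of coefficient norm one. Along a subsequence, $Q_n\to Q\ne0$ and $q_n\to q\in[0,\infty]$. Continuous convergence follows off the null set $\{Q=0\}$. The sequence $A_n^{-1}$ also leaves every compact set, so Lemma A.1(b) excludes $0<\int r<\infty$. □

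**Lemma A.3** *Let $f_0\ge0$ be tame, let $w_0=f_0/g$, and suppose (ii). For almost every table there is $D<\infty$ such that, for all large $N$,*

$$\sqrt{\varepsilon_i}\,\Big|\sqrt{\hat E_iu}-\sqrt{E_iu}\Big|\le\sqrt{Db\log N/N}, \tag{18}$$

$$\varepsilon_i\,|\hat E_iu-E_iu|\le Db\,a_N . \tag{19}$$

*These hold simultaneously for all $\lambda\in\Lambda_N$, $i\le m$, $a\ge0$, $b>0$ and $u=\psi(|w_0-a|)$, where $\psi:[0,\infty)\to[0,b]$ is nondecreasing and left continuous with $\psi(0)=0$.*

Proof: Fix $i$. The sets $\{z:|w_0(A_iz)-a|>y\}$, indexed by all $(\lambda,a,y)$, form a definable family. Adjoin the empty set. The family then contains $\{u\circ A_i>y\}$ for every admissible $u$ and every $y\ge0$. By (14) and the Borel–Cantelli lemma, the supremum in (14) is almost surely $O(\sqrt{\log n/n})$.

Now $E_iu=\int_0^bP_i\{u\circ A_i>y\}\,dy$, and the same identity holds for the empirical measure. For large $N$ we have $\varepsilon_iN/2\le N_i\le N$, and $N_i\to\infty$ uniformly on $\Lambda_N$. The triangle inequality in $L^2[0,b]$ therefore gives (18). Integrating (15) over $y$ gives (19). □

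Call a table *regular* if the empirical measures of each column converge weakly to $P_i$ and, when $f$ has tame order, Lemma A.3 holds for the $f_0$ of (7). If $f$ is itself tame, take $f_0=f$. Almost every table is regular. Below, the dependence of $\varepsilon_i$, $A_i$, $g_i$, $w$ and $\hat Z$ on $N$ is suppressed.

**Lemma A.4** *Suppose (i)–(iii), and fix a regular table. For infinitely many $N$, let a parameter in $\Lambda_N(K)$ be given. Then there are a subsequence and a nonempty set $I\subset\{1,\dots,m\}$ along which*

$$\widehat{CV}_N^2\to\ell,\qquad s_N=\sum_{i\in I}\varepsilon_i\to s,\qquad A_i\to A_i^*\in G,\quad e_{i,N}=\frac{\varepsilon_i}{s_N}\to e_i\quad(i\in I).$$

*Let $g_i^*$ be the density defined by $A_i^*$, and put $g^*=\sum_{i\in I}e_ig_i^*$ and $v_N=s_Nw$. The subsequence can be chosen so that:*

*(a) $v_N\to f/g^*$ almost everywhere, and $v_N\le C_1f/g^*$ everywhere for a constant $C_1$;*

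*(b) $\sum_i\varepsilon_i\hat E_i(\varphi w)\to\int\varphi f$ for every bounded Borel $\varphi$ that is continuous almost everywhere;*

*(c) $\sum_{i:e_i>0}e_i\,var_{g_i^*}(f/g^*)\le sZ^2\ell$;*

*(d) if $s=0$, then $f=Zg^*$ almost everywhere, $f$ is reducible, and $\Lambda$ is not confined.*

Proof: We pass to subsequences freely. Arrange that $\widehat{CV}_N^2\to\ell\le K$, and that each $A_i$ either converges in $G$ or eventually leaves every compact set. Let $I$ be the set of indices of the first kind. Arrange also that $M_{i,N}=\varepsilon_i\hat E_iw/\hat Z\to M_i$, so that $\sum M_i=1$. From (6),

$$\hat E_i\big[(\varepsilon_iw/\hat Z)^2\big]\le M_{i,N}^2+\varepsilon_iK\le1+K. \tag{20}$$

*Step 1. If $f$ has tame order and $M_i>0$, then $i\in I$ and $\hat Z$ stays away from zero.*

Apply (18) in each stratum $k$ to $u=\min(w_0/\hat Z,\ N/\log N)$. This gives $\varepsilon_kE_ku\le2\varepsilon_k\hat E_ku+2D$. Summing over $k$ and using $w_0\le Cw$,

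$$\int\min\Big(\frac{f_0}{\hat Z},\ \frac{Ng}{\log N}\Big)\,d\theta\le2C+2mD .$$

Put $h_N=|A_i|\,f_0\circ A_i/\hat Z$ and $L_N=N\delta_N/\log N$. Since $g\ge\delta_Ng_i$, the substitution $\theta=A_iz$ yields

$$\int\min(h_N,L_Nt_i)\,dz\le2C+2mD .$$

By Lemma A.1(a) we may assume $h_N\to h$ almost everywhere. As $L_N\to\infty$, Fatou's lemma gives $\int h<\infty$.

Next let $B_N=\{\theta:\varepsilon_iw_0/\hat Z>M_i/(2C)\}$. Outside $B_N$ we have $\varepsilon_iw/\hat Z\le M_i/2$. By (20) and the Cauchy–Schwarz inequality,

$$M_{i,N}\le M_i/2+\sqrt{(1+K)\hat E_i1_{B_N}}.$$

Hence $\liminf\hat E_i1_{B_N}>0$. By (18), the square roots of $\hat E_i1_{B_N}$ and $E_i1_{B_N}$ differ by at most $\sqrt{D/L_N}$, so $\liminf E_i1_{B_N}>0$. Since $\varepsilon_iw_0\le f_0/g_i$, we have $h_N/t_i>M_i/(2C)$ on $A_i^{-1}B_N$. Thus $h_N/t_i$ does not tend to zero in $P_i$-probability, and $\int h>0$.

By Lemma A.1(b), the pairs $(A_i,|A_i|/\hat Z)$ are relatively compact in $H$. This proves Step 1.

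If $\Lambda$ is confined, then $I$ contains every index. In either case of (iii), therefore, $I$ is nonempty and $\sum_{i\in I}M_i=1$.

*Step 2. Limits of the estimates.*

Arrange that $s_N$ and the $e_{i,N}$ converge, and write

$$g/s_N=\tilde g_N+r_N,\qquad \tilde g_N=\sum_{i\in I}e_{i,N}g_i,\qquad r_N=\sum_{k\notin I}\varepsilon_kg_k/s_N .$$

Then $\tilde g_N\to g^*>0$ locally uniformly. By (4), $\tilde g_N\ge g^*/C_1$ for large $N$, which gives the bound in (a). Apply Lemma A.2 to each term of $r_N$. We may then assume that $r_N\to r$ continuously almost everywhere, where either $r=0$ almost everywhere or $\int r=\infty$. By (i),

$$v_N\longrightarrow v=\frac f{g^*+r}\qquad\text{continuously almost everywhere},$$

and $v$ is finite.

For $i\in I$, (F3) shows that the empirical measure defining $\hat E_i$ converges weakly to the law with density $g_i^*$. A second application shows that the law of $(v_N,\varphi)$ under $\hat E_i$ converges weakly to that of $(v,\varphi)$ under $g_i^*$.

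It suffices to consider $0\le\varphi\le1$. For $i\in I$ we have $\varepsilon_iw=e_{i,N}v_N$. Hence (20) gives, for every $b>0$,

$$0\le\sum_{i=1}^m\varepsilon_i\hat E_i(\varphi w)-\sum_{i\in I}e_{i,N}\hat E_i\big[\varphi\min(v_N,b)\big]\le\hat Z\rho_N(b), \tag{21}$$

where

$$\rho_N(b)=\sum_{k\notin I}M_{k,N}+\sum_{i\in I}\sqrt{(1+K)\hat E_i1_{\{v_N>b\}}}\ .$$

The first sum tends to zero, and the laws of $v_N$ are tight. Thus $\lim_{b\to\infty}\limsup_N\rho_N(b)=0$. With $\varphi=1$, (21) gives $\hat Z(1-\rho_N(b))\le b$, so $\hat Z$ is bounded. Letting $N\to\infty$ and then $b\to\infty$ in (21) now gives

$$\sum_i\varepsilon_i\hat E_i(\varphi w)\longrightarrow\int\varphi vg^* . \tag{22}$$

In particular $\hat Z\to\zeta=\int vg^*$. We have $\zeta>0$: this is Step 1 if $f$ has tame order, while $r=0$ and $\zeta=Z$ if $\Lambda$ is confined.

*Step 3. Identification of the limit.*

From (6),

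$$\sum_{i\in I}e_{i,N}\widehat{var}_i(v_N)\le s_N\hat Z^2\,\widehat{CV}_N^2 .$$

The variance is lower semicontinuous under weak convergence, since it equals $\frac12E(Y-Y')^2$ for independent copies $Y,Y'$. Therefore

$$\sum_{i:e_i>0}e_i\,var_{g_i^*}(v)\le s\zeta^2\ell . \tag{23}$$

If $s>0$, Fatou's lemma gives $\int r\le1/s$, so $r=0$ almost everywhere.

If $s=0$, then (23) and the positivity of the $g_i^*$ show that $v$ is constant almost everywhere. The constant is $\zeta>0$, so $f=\zeta(g^*+r)$ almost everywhere. Again $r$ is integrable and hence zero. Moreover $I$ is a proper subset, since otherwise $s_N=1$. This gives (d).

In both cases $v=f/g^*$ almost everywhere and $\zeta=Z$. This completes (a), and (22) and (23) become (b) and (c). □

**Theorem A.1** *Suppose conditions (i)–(iii) of Section 3.2.1. Then, for almost every table, (9) holds for all $K<\infty$ and all bounded Borel $\varphi$ that are continuous almost everywhere. If (iv) also holds, then, for almost every table, (10) holds for all $K<\infty$, and*

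$$\lim_{N\to\infty}\ \inf_{\Lambda_N}\widehat{CV}_N^2=\lim_{N\to\infty}CV^2(\lambda_N)=\inf_\Lambda CV^2$$

*for every sequence $\lambda_N\in\Lambda_N$ satisfying (8) with $\eta_N\to0$.*

Proof: Fix a regular table. If (9) failed, there would be parameters in $\Lambda_N(K)$, for infinitely many $N$, whose errors stay away from zero. This contradicts Lemma A.4(b).

If (10) failed, there would be such parameters with $CV^2\ge\widehat{CV}_N^2+\eta$ for a fixed $\eta>0$. Pass to the subsequence of Lemma A.4 and put $v=f/g^*$. A contradiction follows once we show that $\limsup CV^2\le\ell$.

Suppose first that $s>0$. By part (c) of the lemma, $\int fv=\sum_{e_i>0}e_i\int v^2g_i^*$ is finite. Expanding the variances in (6) and dropping some nonpositive terms gives

$$s_NZ^2\,CV^2\le\int fv_N-\sum_{i:e_i>0}e_{i,N}\Big(\int v_Ng_i\Big)^2 .$$

By part (a) and dominated convergence, $\int fv_N\to\int fv$. By Fatou's lemma, $\liminf\int v_Ng_i\ge\int vg_i^*$. Hence

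$$sZ^2\limsup CV^2\le\sum_{i:e_i>0}e_i\,var_{g_i^*}(v)\le sZ^2\ell .$$

Suppose now that $s=0$. By part (d) and condition (iv), $f=Zg^*$ everywhere and $N\delta_N^2/\log N\to\infty$. In particular $f$ is tame, so $w_0=w$. Part (a) gives $w\le C_1Z/s_N\le C_1Z/\delta_N$. Apply (18) to $u=(w-\hat E_iw)^2$, for which $var_i(w)\le E_iu$. This gives

$$\sqrt{\varepsilon_i\,var_i(w)}\le\sqrt{\varepsilon_i\widehat{var}_i(w)}+\frac{C_1Z}{\delta_N}\sqrt{\frac{D\log N}N}.$$

The last term tends to zero, and $\hat Z\to Z$. Squaring and summing gives $\limsup CV^2\le\ell$. This proves (10).

If $V=\infty$, then (10) forces each $\Lambda_N(K)$ to be eventually empty, and the last assertion follows. If $V<\infty$, choose a countable set of parameters in $\Lambda$ with finite criteria approaching $V$. Each belongs to $\Lambda_N$ for large $N$. The strong law of large numbers, applied to each of them, gives $\limsup_N\inf_{\Lambda_N}\widehat{CV}_N^2\le V$ almost surely. Any sequence satisfying (8) is then eventually in $\Lambda_N(V+1)$, and (10) yields

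$$V\le CV^2(\lambda_N)\le\inf_{\Lambda_N}\widehat{CV}_N^2+o(1)\le V+o(1).\qquad\square$$

**Corollary A.1** *If (i) holds and $\Lambda$ is a compact set of parameters, then $\inf_\Lambda\widehat{CV}_N^2\to\inf_\Lambda CV^2$ with probability one. In particular, the domination condition in Theorem A.3 of Oh and Berger can be omitted.*

Proof: The set $\Lambda$ is confined and its mixing weights are bounded away from zero. With $\delta_N=N^{-1/3}$ we have $\Lambda_N=\Lambda$ for large $N$. □

**Theorem A.2** *Suppose (i) and (ii). Suppose also that $f$ is tame and not reducible, and that $f/t_i$ is bounded for each $i$. Then, for almost every table, (12) holds for every $K<\infty$, and (13) holds for every sequence satisfying (8) with $\eta_N\to0$. The implied constants may depend on the table.*

Proof: Fix a regular table and $K$. There is $b<\infty$ such that $\sup_\theta w\le b$ on $\Lambda_N(K)$ for all large $N$. Otherwise we could apply Lemma A.4 to a sequence with $\sup_\theta w\to\infty$. Part (d) would give $s>0$, and part (a) would give $w\le C_1f/(s_Ng^*)$, which is uniformly bounded by (4).

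Let $\Lambda^b=\{\lambda\in\Lambda:\sup_\theta w\le b\}$. On $\Lambda^b\cap\Lambda_N$,

$$\varepsilon_i|\widehat{var}_i(w)-var_i(w)|\le\varepsilon_i|\hat E_iw^2-E_iw^2|+2b\,\varepsilon_i|\hat E_iw-E_iw| .$$

Apply (19) to $w$ and $w^2$. Both $\hat Z-Z$ and $\widehat{CV}_N^2-CV^2$ are then $O(a_N)$, uniformly on $\Lambda^b\cap\Lambda_N$. This proves (12).

Each individual $w$ is bounded, so $V<\infty$. Also $V_N\to V$, because $\delta_N\to0$. Take $K=V+1$. For large $n$, choose nonrandom $\lambda_n'\in\Lambda_n$ with $CV^2(\lambda_n')\le V_n+1/n<K$. By the strong law, almost surely each $\lambda_n'$ lies in $\Lambda_N(K)$ for all sufficiently large $N$. Hence all of them lie in $\Lambda^b$, and

$$\inf_{\Lambda_N}\widehat{CV}_N^2\le\widehat{CV}_N^2(\lambda_N')\le V_N+O(a_N).$$

Approximate minimizers therefore lie in $\Lambda_N(K)$ for large $N$. Applying (12) to them gives the opposite inequality and the second part of (13). □

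**Lemma A.5** *If $0<Z<\infty$ and $f/Z$ is not almost everywhere equal to a finite mixture of $t$ densities, then $V>0$.*

Proof: Put $c_i=\varepsilon_iE_iw\in(0,Z]$. Since $f=\sum\varepsilon_iwg_i$,

$$\int\Big|f-\sum_ic_ig_i\Big|\le\sum_i\varepsilon_iE_i|w-E_iw|\le Z\sqrt{CV^2(\lambda)} .$$

If $V=0$, there is thus a sequence of parameters with $\sum c_ig_i\to f$ almost everywhere. We may assume that the $c_i$ converge, and that each $A_i$ either converges or leaves every compact set. By Lemma A.2 and Fatou's lemma, the terms of the second kind tend to zero almost everywhere along a subsequence. Hence $f/Z$ is a mixture of $t$ densities. □

**Theorem A.3** *Let $\Lambda$ be the whole parameter space.*

*(a) Let $\phi$ be the standard normal density on $R^p$, and let $L\ge1$ satisfy $L(\theta)\to\infty$ as $|\theta|\to\infty$. There is an infinitely differentiable $f$ with $\phi/L\le f\le\phi$ and $V>0$, such that $\inf_{\Lambda_N}\widehat{CV}_N^2=0$ for every table whenever $1/N\le\delta_N\le1/m$.*

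*(b) Let $0<a<1$, $p=1$, $m=2$, $\alpha_1=\alpha_2>a/(1-a)$ and $\delta_N=(\log N)^a/N$. There is an $f$ of tame order, not reducible and satisfying (i), such that $V>0$ but $\liminf_N\inf_{\Lambda_N}\widehat{CV}_N^2=0$ with probability one.*

*(c) Let $p=1$, $m=2$, $\alpha_1=\alpha_2=1$ and $f=t_1$. If $N\delta_N\to\infty$ and $N\delta_N^2\to0$, there are nonrandom parameters in $\Lambda_N$ for which $\widehat{CV}_N^2\to0$ in probability and $CV^2\to\infty$.*

Proof: (a) Let $\tau=m^{-1}\sum t_i$ and $\tau_n=\min_{|z|\le2n}\tau(z)/\tau(0)$. Choose points $x_n$ with $|x_{n+1}|\ge|x_n|+3$ such that $L\ge2/\tau_n$ on the unit ball about $x_n$. Let $B_n$ be the closed ball of radius $2n\sigma_n$ about $x_n$, and let $\phi_n=\min_{B_n}\phi$. Choose $\sigma_n\le1/(2n)$ so small that $\phi\le2\phi_n$ on $B_n$. Then

$$b_n(\theta)=\phi_n\,\tau\big((\theta-x_n)/\sigma_n\big)/\tau(0)$$

lies between $\phi/L$ and $\phi$ on $B_n$. Take smooth functions $0\le\chi_n\le1$, supported in $B_n$ and equal to one for $|\theta-x_n|\le n\sigma_n$. Put $f=\phi+\sum\chi_n(b_n-\phi)$. Since $f\le\phi$, Lemma A.5 gives $V>0$.

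Given the table and $N$, choose $n\ge\max_{i,\,j\le N}|z_j^{(i)}|$. Let $\varepsilon_i=1/m$ and $A_iz=x_n+\sigma_nz$ for all $i$. All the sampled weights are then equal and positive, so $\widehat{CV}_N^2=0$.

(b) Write $\alpha=\alpha_1$ and $t=t_1$. Choose $c$ with $a/\alpha<c<1-a$, and put

$$\sigma_N=(\log N)^{-c},\qquad q_N=\delta_N/\sigma_N=o(\log N/N).$$

Let $J_l$, $l\ge1$, be the disjoint intervals with centres $x_l=2^{-l}$ and half-lengths $2^{-l-2}$. For fixed $l$, the probability that $x_l+\sigma_Nz_j^{(1)}\notin J_l$ for some $j\le N\delta_N$ is $O((\log N)^{a-c\alpha})$, which tends to zero. Choose $N(l)\uparrow\infty$ so that this probability is at most $1/l$ at $N=N(l)$. Define

$$f(\theta)=1_{[0,1]}(\theta)+\sum_l1_{J_l}(\theta)\,t\big((\theta-x_l)/\sigma_{N(l)}\big).$$

This function is continuous off a countable set and satisfies (7) with $f_0=1_{[0,1]}$. It has compact support, so it is not reducible, and $V>0$ by Lemma A.5.

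Let $\Delta_N=2q_N/t(1)$, and place $[1/\Delta_N]$ consecutive intervals of length $\Delta_N$ in $[0,1]$. Each misses all of $z_1^{(2)},\dots,z_N^{(2)}$ with probability at least $(1-t(0)\Delta_N)^N=N^{-o(1)}$. The expected number of empty intervals therefore tends to infinity. Their indicators are pairwise negatively correlated. By Chebyshev's inequality, some interval $[y,y+\Delta_N]$ is empty with probability tending to one.

Take $N=N(l)$, and suppose that both of these favourable events occur. Set

$$\varepsilon_1=\delta_N,\qquad A_1z=x_l+\sigma_Nz,\qquad A_2z=T(z-y),\qquad T=(1-\delta_N)t(y)/q_N .$$

For large $l$ we have $1/T\le\Delta_N$. The second stratum then misses $[0,1]$, and all its weights vanish. On $[0,1]$,

$$\varepsilon_2g_2(\theta)=q_N\,t(y+\theta/T)/t(y)=q_N(1+O(q_N)),\qquad \varepsilon_1g_1(\theta)=q_N\,t\big((\theta-x_l)/\sigma_N\big).$$

Thus $w=q_N^{-1}(1+O(q_N))$ on $J_l$, which contains the first stratum. It follows that $\widehat{CV}_N^2=O(q_N^2/\delta_N)\to0$. The probability of the favourable events tends to one, so almost surely they occur for infinitely many $l$.

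(c) Write $\delta=\delta_N$. Choose $R=R_N\to\infty$ so slowly that $u=R\delta\to0$ and $R^4(N\delta^2)^3\to0$. Let $\varepsilon_1=\delta$, $A_1z=z$ and $A_2z=\sigma z$, with $\sigma=\delta u^2$. Then $Z=1$ and

$$v=\delta w=\Big(1+(1-\delta)u^2\frac{1+\theta^2}{\sigma^2+\theta^2}\Big)^{-1}.$$

For large $N$, we have $v\le1/2$ on $|\theta|\le u/2$ and $v\ge3/4$ on $|\theta|\ge1$. Hence $var_1(v)\ge c'u$ for a constant $c'>0$, and $CV^2\ge var_1(v)/\delta\ge c'R\to\infty$.

On the other hand,

$$0\le1-v(z)\le u^2(1+z^{-2}),\qquad w(\sigma z)\le2\sigma(1+z^2).$$

If $z$ is standard Cauchy, so is $1/z$, and $(1+z^2)^2$ has a tail of order $x^{-1/4}$. A sum of $n$ independent copies of this variable is therefore $O_P(n^4)$. Consequently

$$\delta\,\widehat{var}_1(w)\le\hat E_1(1-v)^2/\delta=O_P\big(u^4(N\delta)^3/\delta\big),\qquad \widehat{var}_2(w)=O_P(\sigma^2N^3).$$

Both bounds equal $O_P(R^4(N\delta^2)^3)=o_P(1)$. The first also gives $\hat Z\ge\hat E_1v\to1$ in probability. Hence $\widehat{CV}_N^2\to0$ in probability. □
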